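# Which Activations Have Small Eluder Dimension?

Claude

*Autonomous unpublished manuscript*

## Abstract

A function class of $\sigma$-rank $d$ has eluder dimension linear in $d$ when the slope of the activation $\sigma$ is bounded away from zero. When $\sigma$ is the ReLU, its eluder dimension can be exponential in $d$. We study the growth for other activations. For continuous monotone $\sigma$, the worst-case eluder dimension is $O(d^s)$ at every fixed scale if and only if $\sigma$ has an inverse that is locally Hölder of order $1/s$. In dimension at least three, the star number is bounded over all scales if and only if $\sigma$ is locally quasisymmetric. In that case one explicit formula determines both quantities up to constants. The growth exponents in the two regimes are the Minkowski and Assouad dimensions of the measure $d\sigma$.

Every non-monotone activation forces growth of order at least $d^2$, and a GELU or SiLU neuron has eluder dimension $\Theta(d^2\log(1/\varepsilon))$. We also show that the squared condition number in the bound of Russo and Van Roy is necessary, and that the two standard definitions of eluder dimension can differ exponentially on a single neuron.

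## 1 Introduction

The **eluder dimension** of Russo and Van Roy [15] is the complexity term in many regret bounds for bandits and reinforcement learning. Its standard nonlinear example is the generalized linear model $x\mapsto\sigma(\langle w,x\rangle)$. If the slopes of $\sigma$ lie in $[\mu,L]$ with $\mu>0$, the eluder dimension is at most $d(L/\mu)^2$ times a logarithmic factor.

Li, Kamath, Foster and Srebro [12] recast this bound in terms of **$\sigma$-rank**, the least dimension in which a class can be written as such a model. They also showed that the hypothesis on the slopes cannot simply be dropped, because the ReLU gives exponential growth in $d$.

These two cases leave out many activations. The ReLU is constant on a half-line, whereas the slope of $\operatorname{sgn}(z)|z|^{3/2}$ vanishes at only one point. GELU and SiLU resemble the ReLU, but they are nowhere constant and are not monotone.

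> **Question 1.** Given an activation $\sigma$, how large can the eluder dimension of a class of $\sigma$-rank $d$ be?

In applications, the scale $\varepsilon$ tends to zero with the time horizon. Linear classes tolerate this well: their star number is bounded independently of $\varepsilon$, and their eluder dimension grows only like $\log(1/\varepsilon)$.

> **Question 2.** Which activations admit a bound that holds at all scales at once?

We answer both questions for continuous monotone activations. The relevant quantity is how little $\sigma$ can change over a distance of $1/\sqrt d$, which is the typical inner product of two unit vectors.

### 1.1 Main contributions

Sections 2 and 3 define the eluder dimension of an activation and two notions of flatness. Section 4 treats monotone activations.

1. For every real $s\ge1$, we characterize the activations with eluder dimension $O(d^s)$ at each fixed scale (Theorem 4).
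2. We prove a dichotomy over all scales. Either the star number is unbounded already for $d=3$, or it is polynomial in $d$ uniformly in $\varepsilon$. In the second case we give matching bounds for both star number and eluder dimension (Theorem 5).
3. We show that the factor $(L/\mu)^2$ is necessary once $d\ge32\log(L/\mu)$ (Theorem 6). Its optimality was left open in [12, Section 4].

Section 5 drops monotonicity.

1. Growth is always at least quadratic. We characterize polynomial growth and exponential growth for piecewise monotone activations, and we find the exact exponent for convex ones (Theorem 7).
2. We bound the exponent for analytic activations, and determine it for GELU and SiLU (Theorem 8).
3. We separate the definitions of eluder dimension in [15] and [9] exponentially, using one convex activation (Proposition 9).

| Activation | Eluder dimension |
|---|---|
| sigmoid, tanh, softplus | $O(d\log(1/\varepsilon))$, by [15] |
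| leaky ReLU with slopes $\mu\le L$ and $d\ge 32\log(L/\mu)$ | $\Theta(d(L/\mu)^2\log(RL/\varepsilon))$ |
| $\operatorname{sgn}(z)\lvert z\rvert^p$, real $p\ge1$ | $\Theta(d^p\log(1/\varepsilon))$ |
| GELU, SiLU, with $R\ge2$ | $\Theta(d^2\log(1/\varepsilon))$ |
| $\operatorname{sgn}(z)\exp(-\lvert z\rvert^{-a})$, $a>0$ | $\exp(d^{a/(a+2)+o(1)})$ |
| ReLU | $\exp(\Omega(d))$, by [6, 12] |

*Table 1. Here $R$ bounds the norm of the weights, $d\ge2$, and $\varepsilon$ is small. In the last two rows $\varepsilon$ is fixed.*

### 1.2 Related work

**Bounds for generalized linear models.** The upper bounds of [12, 13, 15] require a positive lower bound on the slope. Polynomial activations of degree $p$ can be linearized in dimension about $d^p$, and Huang et al. [11] prove an $\Omega(d^p)$ lower bound for optimistic algorithms on polynomial classes. Bakhtiari et al. [2] bound from below an $\ell_1$ version of eluder dimension for self-concordant links. For the sigmoid, their bound grows like a small power of the condition number. Our logarithmic lower bounds adapt Mahajan's geometric construction for linear classes [12, Proposition 5].

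**Bandits with flat links.** Rajaraman et al. [14] bound the burn-in cost of Eluder-UCB from below in terms of the value of the link near $1/\sqrt d$, so this distance already plays a role in their work. Zheng et al. [17] use our condition $(\mathrm F_s)$ as a sufficient condition in a direct regret analysis. We are not aware of an earlier characterization of the activations with a given eluder dimension.

**Techniques.** Our upper bounds modify the determinant potential of [15]. Online Lewis weights [16] give a bound like Lemma 1(iii) with the logarithm raised to the power $s$; our tight results need the first power. The trace argument in Lemma 1(ii) and the use of entrywise powers follow Alon [1]. Applying a polynomial that vanishes on the permitted entries of a matrix is a classical method; see [4]. The vectors in Lemma 11(i) are those of DeVore [5].

## 2 Eluder dimension and star number of an activation

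We use the definitions of [9, 12], which fix a reference function.

**Definition 1.** Given a class $\mathcal F$, a function $f^\star\in\mathcal F$, and pairs $(x_1,f_1),\dots,(x_n,f_n)$ with $f_i\in\mathcal F$, write $e_{ij}=f_i(x_j)-f^\star(x_j)$. The pairs form an **eluder sequence** at scale $\varepsilon>0$ if, for every $i$,
$$|e_{ii}|>\varepsilon\qquad\text{and}\qquad\sum_{j<i}e_{ij}^2\le\varepsilon^2 .$$
They form a **star sequence** if the same holds with the sum taken over all $j\ne i$. We call $(i,j)$ *constrained* if it occurs in the relevant sum.

**Definition 2.** Consider the class $\{x\mapsto\sigma(\langle w,x\rangle):\|w\|_2\le R\}$ on the unit ball of $\mathbb R^d$. Let $\underline E_\sigma(d,R,\varepsilon)$ and $\underline S_\sigma(d,R,\varepsilon)$ be the largest lengths of its eluder and star sequences at scale $\varepsilon$. Let $E_\sigma(d,R,\varepsilon)$ and $S_\sigma(d,R,\varepsilon)$ be their suprema over all scales $\varepsilon'\ge\varepsilon$.

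A class has $\sigma$-rank at most $d$ at scale $R$ exactly when it can be represented inside this class. Thus $E_\sigma$ and $S_\sigma$ are the best bounds on eluder dimension and star number in terms of $\sigma$-rank. Clearly $S_\sigma\le E_\sigma$.

**Conventions.** Throughout, $\sigma:\mathbb R\to\mathbb R$ is continuous and nonconstant, and $s\ge1$. We write $w_i$ and $w^\star$ for the weights of $f_i$ and $f^\star$. Positive constants $c,C$ may change from line to line. They depend only on $\sigma$, $R$ and $s$, and also on $\varepsilon$ in statements about a fixed scale.

A subsequence of an eluder or star sequence is again one. If each index marks at most $B$ other indices, Turán's theorem gives a subsequence of length at least $n/(2B+1)$ in which no index marks another. We call this step *pruning*.

## 3 Flatness

For a compact interval $I$, let $\nu(I)=\max_I\sigma-\min_I\sigma$. For $0\le t\le 2R$, let
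$$\omega_R(t)=\min\{\nu(J):J\subseteq[-R,R],\ |J|=t\}.$$
The function $\omega_R$ is nondecreasing. If $\sigma$ is monotone, then $\nu$ is the measure $|d\sigma|$.

**Definition 3.** We say that $\sigma$ satisfies $(\mathrm F_s)$, respectively $(\mathrm Q_s)$, if for every $R$ there is $c>0$ such that all nondegenerate intervals $J\subseteq I\subseteq[-R,R]$ satisfy
$$(\mathrm F_s):\ \ \nu(J)\ge c\,|J|^s,\qquad\qquad(\mathrm Q_s):\ \ \nu(J)\ge c\Big(\frac{|J|}{|I|}\Big)^s\nu(I).$$
A monotone $\sigma$ is **quasisymmetric** on $[-R,R]$ if the second inequality holds there for some $c$ and $s$.

The condition $(\mathrm Q_s)$ implies $(\mathrm F_s)$. For monotone $\sigma$, the condition $(\mathrm F_s)$ says that $\sigma^{-1}$ exists and is locally Hölder of order $1/s$. Quasisymmetry is an equivalent form of the Beurling–Ahlfors condition [3] that adjacent intervals of equal length have comparable measure.

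For strictly monotone $\sigma$, the infima of the admissible exponents on $[-R,R]$ are familiar quantities. They are the upper Minkowski dimension [7] and the Assouad, or upper regularity, dimension [10] of $|d\sigma|$ on that interval.

**Examples.**

1. **Bounded slopes.** An activation with slopes in $[\mu,L]$, where $\mu>0$, satisfies $(\mathrm Q_1)$.
2. **Powers.** For $\operatorname{sgn}(z)|z|^p$ with $p\ge1$, we have $\nu(J)\asymp|J|\max_J|z|^{p-1}$. Since $\max_I|z|\le3(|I|/|J|)\max_J|z|$, the condition $(\mathrm Q_p)$ holds.
3. **One-sided flatness.** The activation equal to $z$ for $z\le0$ and to $z^3$ for $z\ge0$ satisfies $(\mathrm F_3)$. It is not quasisymmetric, because $\nu([0,t])/\nu([-t,t])\to0$.
4. **Infinite flatness.** The ReLU and $\operatorname{sgn}(z)\exp(-|z|^{-a})$ satisfy $(\mathrm F_s)$ for no $s$.

## 4 Eluder dimension versus flatness

### 4.1 A fixed scale

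Our upper bounds rest on the fact that the linear bound survives when all errors up to order $1/\sqrt D$ are ignored, where $D$ is the dimension.

**Lemma 1.** Let $u_1,\dots,u_n,v_1,\dots,v_n\in\mathbb R^D$ satisfy $\|u_i\|\|v_j\|\le\Gamma$ for all $i,j$. Put $M_{ij}=\langle u_i,v_j\rangle$, and suppose that $|M_{ii}|\ge1$ for all $i$. Let $t=1/(5\sqrt D)$ and $K,A\ge1$.

1. If $\sum_{j<i}(|M_{ij}|-t)_+^2\le K^2$ for all $i$, then $n\le10DK^2\log(1+10\Gamma^2)$.
2. If $\sum_{j\ne i}(|M_{ij}|-t)_+^2\le K^2$ for all $i$, then $n\le4DK^2$.
3. If $\sum_{j<i}|M_{ij}|^{2s}\le A$ for all $i$, then $n\le A(25D)^s\log(1+10\Gamma^2)$.

The proof is in Appendix A. We refer to the parts of a statement as (i), (ii), and so on. The lemma gives an explicit bound for every strictly monotone activation.

**Proposition 2.** Let $\sigma$ be strictly monotone and $\varepsilon<\nu([-R,R])$. Let $\delta>0$ be the infimum of the lengths of intervals $J\subseteq[-R,R]$ with $\nu(J)>\varepsilon$. Then
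$$\underline E_\sigma(d,R,\varepsilon)\le\Bigg(\frac{\varepsilon}{\omega_R\big(\delta/(5\sqrt d)\big)}\Bigg)^2\log\Big(1+\frac{40R^2}{\delta^2}\Big).$$

*Proof.* Put $t=1/(5\sqrt d)$ and $\omega=\omega_R(t\delta)$. Given an eluder sequence, let $M_{ij}=\langle w_i-w^\star,x_j\rangle/\delta$, so that $|M_{ii}|\ge1$.

An interval $J\subseteq[-R,R]$ of length $m\delta$ contains $\lfloor m/t\rfloor$ non-overlapping intervals of length $t\delta$. Hence $(m-t)_+\le t\nu(J)/\omega$, and so
$$\sum_{j<i}(|M_{ij}|-t)_+^2\le(t\varepsilon/\omega)^2 .$$
For $m=1$ we have $\nu(J)\le\varepsilon$, which shows that $K:=5t\varepsilon/(4\omega)\ge1$. Apply Lemma 1(i) with $D=d$ and $\Gamma=2R/\delta$. ∎

For slopes in $[\mu,L]$ we have $\omega_R(t)\ge\mu t$ and $\delta\ge\varepsilon/L$. Proposition 2 then recovers the bound $O(d(L/\mu)^2\log(RL/\varepsilon))$ of [12, 15].

For the converse, let $\mathcal N(d,t)$ be the largest number of unit vectors in $\mathbb R^{d-1}$ whose pairwise inner products lie in $[0,t]$. The next result needs no monotonicity and is proved in Appendix B.

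**Proposition 3.** Let $J\subseteq I\subseteq[-R,R]$ be nondegenerate intervals with $\nu(I)>0$.

1. For $d\ge2$ and $\varepsilon<\nu(I)/3$,
$$\underline S_\sigma(d,3R,\varepsilon)\ge\min\Big\{\mathcal N\big(d,|J|/|I|\big),\ \varepsilon^2/\nu(J)^2\Big\}.$$
2. If $\underline S_\sigma(d,3R,\nu(I)/4)\le C_0d^s$ for all $d$, then $\nu(J)\ge c(|J|/|I|)^s\nu(I)$, where $c$ depends only on $C_0$ and $s$.

The two propositions answer Question 1, with no loss in the exponent.

**Theorem 4.** For monotone $\sigma$, the following are equivalent.

1. $\sigma$ satisfies $(\mathrm F_s)$.
2. $E_\sigma(d,R,\varepsilon)=O(d^s)$ for every fixed $R$ and $\varepsilon$.
3. $S_\sigma(d,R,\varepsilon)=O(d^s)$ for every fixed $R$ and $\varepsilon$.

The implication from (iii) to (i) holds without monotonicity.

*Proof.* Assume (i). Nonempty eluder sequences occur only at scales below $\nu([-R,R])$, and $\delta$ is nondecreasing in the scale. Proposition 2 therefore gives $E_\sigma\le C/\omega_R(c/\sqrt d)^2\le Cd^s$. This is (ii), which implies (iii).

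Assume (iii). It suffices to prove the inequality in $(\mathrm F_s)$ for $R$ so large that $\sigma$ is nonconstant on $I=[-R,R]$. Proposition 3(ii) does this. ∎

### 4.2 All scales at once

Write $B(z,r)=[z-r,z+r]$. For strictly monotone $\sigma$, small $\varepsilon$ and $|z|\le R$, let $\rho(z)$ be the radius with $\nu(B(z,\rho(z)))=\varepsilon$. Define
$$\Lambda_\sigma(d,R,\varepsilon)=\max_{|z|\le R}\Bigg(\frac{\varepsilon}{\nu\big(B(z,\rho(z)/\sqrt d)\big)}\Bigg)^2 .$$
This measures how much an interval of mass $\varepsilon$ can lose when it is shrunk by a factor $\sqrt d$.

**Theorem 5.** Let $\sigma$ be monotone.

1. If $\sigma$ is not quasisymmetric on $[-R,R]$, then $S_\sigma(3,R,\varepsilon)\to\infty$ as $\varepsilon\to0$.
2. Suppose that $\sigma$ is quasisymmetric on every bounded interval. For each $R$ there is $\varepsilon_0>0$ such that, for all $d\ge2$ and $\varepsilon\le\varepsilon_0$, the quantity $\Lambda=\Lambda_\sigma(d,R,\varepsilon)$ satisfies
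$$c\,\underline S_\sigma(d,R,\varepsilon)\le\Lambda\le C\,\underline S_\sigma(d,2R,\varepsilon),$$
$$c\,\underline E_\sigma(d,R,\varepsilon)\le\Lambda\log(1/\varepsilon)\le C\,\underline E_\sigma(d,2R,\varepsilon).$$
3. We have $\sup_\varepsilon S_\sigma(d,R,\varepsilon)=O(d^s)$ for every $R$ if and only if $\sigma$ satisfies $(\mathrm Q_s)$. In that case $E_\sigma(d,R,\varepsilon)\le Cd^s\log(1/\varepsilon)$ for all $\varepsilon\le1/2$.

The proof is in Appendix C. For $\operatorname{sgn}(z)|z|^p$, the point $z=0$ gives $\Lambda\ge d^p$, so the eluder dimension is $\Theta(d^p\log(1/\varepsilon))$. Thus every real exponent $p\ge1$ occurs.

The two regimes differ. The activation in Example 3 has eluder dimension $O(d^3)$ at each fixed scale, but its star number in $\mathbb R^3$ is unbounded over scales.

**The condition number.** The same lower-bound construction settles the dependence on $L/\mu$, provided that the dimension is not too small.

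**Theorem 6.** Let $\sigma(z)=\max\{\mu z,Lz\}$ with $L\ge\mu>0$. There is an absolute constant $c>0$ such that, for all $d\ge2$ and $\varepsilon\le RL/8$,
$$\underline E_\sigma(d,R,\varepsilon)\ge c\,\min\Big\{d\,\frac{L^2}{\mu^2},\ e^{d/8}\Big\}\log\frac{RL}{\varepsilon}.$$

The proof is in Appendix D. If $d\ge32\log(L/\mu)$, then $d(L/\mu)^2\le de^{d/16}\le6e^{d/8}$. In this range the bound of [12, 15] is therefore tight up to an absolute constant in all parameters simultaneously.

## 5 Beyond monotone activations

### 5.1 Piecewise monotone activations

**Theorem 7.** In parts (ii) and (iii), suppose that $\mathbb R$ splits into $k$ intervals on each of which $\sigma$ is monotone.

1. If $\sigma$ is not monotone, there are $R$ and $\varepsilon$ such that $S_\sigma(d,R,\varepsilon)\ge\binom{d-1}2$ for all $d$.
2. If $\sigma$ satisfies $(\mathrm F_s)$, then $E_\sigma(d,R,\varepsilon)=O(d^{ks})$ for every fixed $R$ and $\varepsilon$.
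3. If $\sigma$ is constant on some nondegenerate interval, then $S_\sigma(d,R,\varepsilon)=e^{\Omega(d)}$ for some $R$ and $\varepsilon$. Otherwise $E_\sigma(d,R,\varepsilon)\le e^{o(d)}$ for every fixed $R$ and $\varepsilon$.
4. Let $\sigma$ be convex and not monotone. Then $E_\sigma(d,R,\varepsilon)=O(d^s)$ for every fixed $R$ and $\varepsilon$ if and only if $s\ge2$ and $\sigma$ satisfies $(\mathrm F_s)$.

The proof is in Appendix E, which also derives the intermediate growth rate in Table 1. Combined with Theorem 4, the theorem has two consequences.

- Among all continuous activations, growth is linear in $d$ exactly when $\sigma$ is monotone with slopes locally bounded away from zero. The slope condition of Russo and Van Roy is thus the exact condition for linear growth.
- A piecewise monotone activation has eluder dimension $O(d^a)$ for some exponent $a$, independent of $R$ and $\varepsilon$, exactly when it satisfies $(\mathrm F_s)$ for some $s$.

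### 5.2 Analytic activations

**Theorem 8.** Let $\sigma$ be real-analytic and fix $R$. Let $k$ be the maximum over $y$ of the number of solutions of $\sigma(z)=y$ in $[-R,R]$, counted with multiplicity. Let $p$ be the largest multiplicity of any such solution in $(-R,R)$. There is $\varepsilon_0>0$ such that, for all $d\ge2$ and $\varepsilon\le\varepsilon_0$,
$$c\,d^p\log(1/\varepsilon)\le E_\sigma(d,R,\varepsilon)\le C\,d^k\log(1/\varepsilon).$$

The proof is in Appendix F. The two bounds match for GELU and SiLU.

For GELU, $\sigma(z)=z\Phi(z)$, where $\Phi$ is the standard Gaussian distribution function. Here $\sigma''(z)=(2-z^2)\Phi'(z)$. Also, $\sigma'$ tends to $0$ at $-\infty$ and is positive on $[0,\infty)$. So $\sigma'$ has exactly one zero, $z_0\approx-0.75$, and this zero is simple.

For SiLU, $\sigma(z)=z/(1+e^{-z})$, and $\sigma'$ is a positive analytic multiple of $1+z+e^z$. It too has exactly one zero, $z_0\approx-1.28$, which is simple.

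In both cases $k=p=1$ for $R<|z_0|$, and $k=p=2$ for $R>|z_0|$. The eluder dimension therefore jumps from $\Theta(d\log(1/\varepsilon))$ to $\Theta(d^2\log(1/\varepsilon))$ as the norm bound passes $|z_0|$.

### 5.3 What about pairs of functions?

The original definition in [15] allows a different reference function at each step, so that $e_{ij}=f_i(x_j)-f_i'(x_j)$. Proposition 2 and Theorem 4 hold for that definition as well, on replacing $w_i-w^\star$ by $w_i-w_i'$. Without monotonicity, the two definitions can be far apart.

**Proposition 9.** Let $\sigma(z)=\max\{|z|,2z-\tfrac12\}$. Then $E_\sigma(d,R,\varepsilon)=O(d^2)$ for every fixed $R$ and $\varepsilon$. Under the definition of [15], the same class has eluder dimension $e^{\Omega(d)}$ for $R=1$ and $\varepsilon<\frac12$.

*Proof.* The upper bound is Theorem 7(ii) with $k=2$ and $s=1$.

For the lower bound, Lemma 11(ii) gives $e^{\Omega(d)}$ unit vectors $v_i$ with pairwise inner products in $[0,\frac12]$. Put $x_i=w_i=v_i$ and $w_i'=-v_i$. Since $\sigma$ is even on $[-\frac12,\frac12]$, we have $e_{ij}=0$ for $j\ne i$. On the diagonal, $e_{ii}=\sigma(1)-\sigma(-1)=\frac12$. ∎

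We have not determined the exact exponent for general activations that are neither monotone nor convex. That problem appears to involve the arithmetic of the level sets of $\sigma$, as in the rank problems of [4].

## A Proof of Lemma 1

**Part (i).** Rescale so that $\|v_j\|\le1$ and $\|u_i\|\le\Gamma$. Put $\tau=1/(10K^2)$ and $\lambda=K^2/\Gamma^2$. The potential chooses a weight for each vector and pays $\tau$ per unit of weight:
$$V(p)=\lambda I+\sum_jp_jv_jv_j^\top,\qquad\Psi_i=\max_{p\in[0,1]^i}\Big[\log\det\frac{V(p)}\lambda-\tau\|p\|_1\Big],\qquad\Psi_0=0 .$$

Let $p$ be a maximizer and $V=V(p)$. The objective at $\theta p$ has nonnegative derivative at $\theta=1$, so
$$\tau\|p\|_1\le\operatorname{tr}\big(V^{-1}(V-\lambda I)\big)\le D.\tag{1}$$
The AM–GM inequality for the eigenvalues of $V$ then gives
$$\Psi_n\le D\log\Big(1+\frac1{\tau\lambda}\Big)=D\log(1+10\Gamma^2).\tag{2}$$

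Now let $p$ attain $\Psi_{i-1}$. Since $M_{ij}^2\le2t^2+2(|M_{ij}|-t)_+^2$, inequality (1) gives
$$u_i^\top Vu_i\le\lambda\Gamma^2+\frac{2t^2D}{\tau}+2K^2\le4K^2 .$$
By Cauchy–Schwarz and $|M_{ii}|\ge1$, it follows that $v_i^\top V^{-1}v_i\ge1/(4K^2)$. Extend $p$ by $p_i=1$. The matrix determinant lemma yields
$$\Psi_i-\Psi_{i-1}\ge\log\Big(1+\frac1{4K^2}\Big)-\tau\ge\frac1{5K^2}-\tau=\tau .$$
Thus $n\tau\le\Psi_n$, and (2) completes the proof.

**Part (ii).** Divide row $i$ of $M$ by $M_{ii}$. This preserves the hypothesis and makes the trace equal to $n$. The rank is at most $D$, so
$$n^2\le D\|M\|_F^2\le Dn(1+2K^2+2nt^2).$$
Hence $n\le3DK^2+2n/25$, which gives $n\le4DK^2$.

**Part (iii).** For every real $m$ we have $(|m|-t)_+^2\le t^{2-2s}|m|^{2s}$. Apply part (i) with $K^2=A(25D)^{s-1}$. ∎

## B Proof of Proposition 3

The following construction underlies all our lower bounds for $E_\sigma$ and $S_\sigma$.

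**Lemma 10.** Let $v_1,\dots,v_N$ be unit vectors in $\mathbb R^{d-1}$. For real $z$ and $h$, put $g(t)=\sigma(z+ht)-\sigma(z)$, and suppose that $|g(1)|>\varepsilon$. Let $\theta\in(0,1)$, and let $T\ge0$ be an integer with $|z|+|h|\theta^{-T}\le R$. Suppose that, for every $a$,
$$\sum_{m=1}^Tg(\theta^m)^2+\sum_{m=0}^T\sum_{b\ne a}g\big(\theta^m\langle v_a,v_b\rangle\big)^2\le\varepsilon^2.\tag{3}$$
Then $\underline S_\sigma(d,R,\varepsilon)\ge N$ and $\underline E_\sigma(d,R,\varepsilon)\ge N(T+1)$.

*Proof.* Put $r=|z|+|h|\theta^{-T}$ and $\alpha=|z|/r$. For $0\le l\le T$, define
$$x_{l,a}=\big(\sqrt\alpha,\ \sqrt{1-\alpha}\,\theta^{T-l}v_a\big),\qquad w_{l,a}=r\big(\operatorname{sgn}(z)\sqrt\alpha,\ \operatorname{sgn}(h)\sqrt{1-\alpha}\,\theta^lv_a\big),$$
and let $w^\star=r(\operatorname{sgn}(z)\sqrt\alpha,0)$. These vectors satisfy the norm bounds. Moreover,
$$\langle w^\star,x_{l',b}\rangle=z,\qquad\langle w_{l,a},x_{l',b}\rangle=z+h\theta^{l-l'}\langle v_a,v_b\rangle .$$
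By (3), the lexicographic order on $(l,a)$ gives an eluder sequence, and the terms with $l=0$ form a star sequence. ∎

**Lemma 11.**

1. For integers $\ell\ge1$ and $d\ge5\ell^2$, we have $\mathcal N(d,2\ell/\sqrt d)\ge(\sqrt d/2)^{\ell+1}$.
2. For $d\ge3$ and $t\in(0,1)$, we have $\mathcal N(d,t)\ge\lfloor e^{(d-2)t^2/16}\rfloor$.
3. If $1\le N\le e^{(d-1)/8}/16$, there are $N$ unit vectors in $\mathbb R^{d-1}$ such that $|\langle v_a,v_b\rangle|\le\frac12$ for $a\ne b$, and $\sum_{b\ne a}\langle v_a,v_b\rangle^2\le8N/(d-1)$ for every $a$.

*Proof.* (i) Let $q$ be the largest prime with $q^2\le d-1$. Bertrand's postulate gives $q>\sqrt d/2>\ell$. Take the normalized indicator vectors of the graphs in $\mathbb F_q^2$ of the $q^{\ell+1}$ polynomials of degree at most $\ell$. Two distinct graphs share at most $\ell$ points, so the inner products lie in $[0,\ell/q]$.

(ii) Two independent normalized random sign vectors in $\mathbb R^m$ satisfy $\Pr[|\langle v,v'\rangle|>u]\le2e^{-mu^2/2}$, by Hoeffding's inequality [8]. A union bound gives the stated number of unit vectors in $\mathbb R^{d-2}$ with inner products in $[-t/2,t/2]$. Replace each $v$ by $(\sqrt{t/2},\sqrt{1-t/2}\,v)$.

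(iii) Sample $2N$ normalized sign vectors in $\mathbb R^{d-1}$. A given vector violates the first condition with probability at most $4Ne^{-(d-1)/8}\le\frac14$. By Markov's inequality, it violates the second with probability at most $\frac14$. So some outcome has at least $N$ vectors that satisfy both. ∎

**Proof of Proposition 3(i).** If $\nu(J)\ge\varepsilon$, the claimed bound is at most $1$, and it holds because $\nu(I)>\varepsilon$.

Otherwise, $\sigma(I)$ has length greater than $3\varepsilon$ and $\sigma(J)$ has length less than $\varepsilon$. So there is $z'\in I$ such that $\sigma(z')$ is at distance greater than $\varepsilon$ from $\sigma(J)$. Let $z$ be the endpoint of $J$ farther from $z'$, and put $h=z'-z$. Then $|z|+|h|\le3R$, and $z+ht\in J$ for $0\le t\le|J|/|I|$. Apply Lemma 10 with $T=0$ and
$$N=\min\big\{\mathcal N(d,|J|/|I|),\ \lceil\varepsilon^2/\nu(J)^2\rceil\big\}.$$
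Condition (3) holds because $(N-1)\nu(J)^2\le\varepsilon^2$. ∎

**Proof of Proposition 3(ii).** Put $\ell=\lceil2s\rceil$. Choose $C_1\ge5\ell^2$ so that $(\sqrt d/2)^{\ell+1}>C_0d^s$ for all $d\ge C_1$. Let $t=|J|/|I|$ and $d=\lceil C_1/t^2\rceil$.

Lemma 11(i) gives $\mathcal N(d,t)>C_0d^s$. Part (i) with $\varepsilon=\nu(I)/4$ therefore forces
$$\frac{\nu(I)^2}{16\,\nu(J)^2}\le C_0d^s\le C_0(2C_1)^st^{-2s}.\qquad∎$$

## C Proof of Theorem 5

**Part (i).** Suppose that $\underline S_\sigma(3,R,\varepsilon)<N$ for all $\varepsilon$, where $N\ge4$. Take $N$ equally spaced unit vectors in the plane. Their pairwise inner products lie in $[-1,\gamma]$, where $\gamma=\cos(2\pi/N)\ge0$.

Let $I=B(z,|h|)\subseteq[-R,R]$, with $h$ of either sign, and let $I'=\{z+ht:-1\le t\le\gamma\}$. If $|g(1)|>\sqrt N\,\nu(I')$, then Lemma 10 with $T=0$ gives a star sequence of length $N$ at any scale strictly between these two numbers. This is impossible, so
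$$\nu(I)\le\nu(I')+|g(1)|\le(1+\sqrt N)\,\nu(I').$$

Thus cutting a fraction at most $(1-\gamma)/2$ from either end of an interval divides its mass by at most $1+\sqrt N$. Any subinterval $J\subseteq I$ is reached after at most
$$2+\frac{\log(|I|/|J|)}{\log(2/(1+\gamma))}$$
such cuts. Hence $\sigma$ is quasisymmetric on $[-R,R]$.

**Part (ii): preliminaries.** A nonconstant, locally quasisymmetric activation is strictly monotone, and we may assume it is increasing. There are $s$ and $\beta>0$ such that, for $J\subseteq I\subseteq[-2R,2R]$,
$$c\Big(\frac{|J|}{|I|}\Big)^s\le\frac{\nu(J)}{\nu(I)}\le C\Big(\frac{|J|}{|I|}\Big)^\beta.\tag{4}$$
The left inequality is the hypothesis. It implies that each half of an interval carries at most a fraction $\vartheta=1-c2^{-s}$ of the mass. If $|J|\le2^{-m}|I|$, then $J$ is covered by two dyadic subintervals of $I$ of generation $m$. So $\nu(J)\le2\vartheta^m\nu(I)$, which gives the right inequality.

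For $\varepsilon\le\varepsilon_0$, (4) gives
$$\varepsilon^C\le\rho(z)\le\varepsilon^c\qquad\text{and}\qquad\Lambda\le Cd^s .$$
We take $\varepsilon_0$ small enough that all intervals used below lie in $[-2R,2R]$. Also $\rho(z')\le\rho(z)+|z-z'|$, because the interval of that radius around $z'$ contains $B(z,\rho(z))$.

**Part (ii): upper bounds.** Put $t=1/(5\sqrt d)$. We claim that, whenever $|m|\le1$ and both $z$ and $z+m\rho(z)$ lie in $[-R,R]$,
$$(|m|-t)_+\le C_1t\sqrt\Lambda\;\frac{|\sigma(z+m\rho(z))-\sigma(z)|}{\varepsilon}.\tag{5}$$

The interval between these two points contains $\lfloor|m|/t\rfloor$ non-overlapping intervals of length $t\rho(z)$. Let $J$ be one of them, with center $z'$. Then $\rho(z')\le2\rho(z)$, so the concentric interval of length $20|J|$ contains $B(z',\rho(z')/\sqrt d)$. By (4) and the definition of $\Lambda$, we get $\nu(J)\ge c\varepsilon/\sqrt\Lambda$. Summing over these intervals proves (5).

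Taking $z=0$ and $m=1$ in (5) shows that $K:=\frac54C_1t\sqrt\Lambda\ge1$.

Given an eluder or star sequence, put
$$z_j=\langle w^\star,x_j\rangle,\qquad M_{ij}=\big\langle w_i-w^\star,\ x_j/\rho(z_j)\big\rangle .$$
Since $|e_{ii}|>\varepsilon$, we have $|M_{ii}|>1$. If $|M_{ij}|>1$, then $|e_{ij}|$ is at least the mass of one half of $B(z_j,\rho(z_j))$, which is at least $c\varepsilon$. So each row has at most $C$ constrained entries with $|M_{ij}|>1$.

Prune these entries at the cost of a constant factor. By (5), the remaining matrix satisfies the hypothesis of Lemma 1(i) or 1(ii), with $dK^2\le C\Lambda$ and $\Gamma\le2R\varepsilon^{-C}$. Both upper bounds follow.

**Part (ii): lower bounds.** Let $z$ attain $\Lambda$, and put $h=h_0\rho(z)$. By (4), a large enough constant $h_0\ge1$ ensures that $\varepsilon<g(1)\le C\varepsilon$. Let $\ell=\lceil2s\rceil$. For $u\in[0,1]$, (4) also gives
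$$g(\theta^mu)\le C\theta^{\beta m}g(u),\qquad g(2\ell/\sqrt d)\le C\varepsilon/\sqrt\Lambda .$$

Let $\eta\in(0,1)$. Since $\Lambda\le Cd^s$, Lemma 11(i) provides $N=\lceil\eta\Lambda\rceil$ unit vectors with inner products in $[0,2\ell/\sqrt d]$, once $d$ exceeds a constant. For smaller $d$ we have $\Lambda\le C$, and we take $N=1$. In either case the left side of (3) is at most
$$C\varepsilon^2\,\frac{\theta^{2\beta}+\eta}{1-\theta^{2\beta}}.$$
This is at most $\varepsilon^2$ when $\theta$ and $\eta$ are small constants.

Let $T$ be the largest integer with $h\theta^{-T}\le R$, so that $T+1\ge c\log(1/\varepsilon)$. Lemma 10, with norm bound $2R$, gives both lower bounds.

**Part (iii).** If the star number is $O(d^s)$ uniformly in the scale, Proposition 3(ii) applies to every $I\subseteq[-R,R]$ with the same constant. This gives $(\mathrm Q_s)$.

Conversely, $(\mathrm Q_s)$ gives $\Lambda\le Cd^s$, so part (ii) covers the scales below $\varepsilon_0$. Theorem 4 covers the scales above $\varepsilon_0$. ∎

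## D Proof of Theorem 6

Let $\kappa=L/\mu$. We apply Lemma 10 with $h=4\varepsilon/L$, $z=-h/2$ and $\theta=1/8$. Then $g(1)=(L+\mu)h/2>\varepsilon$, and $g(t)=\mu ht$ for $t\le\frac12$. Set
$$N=\Big\lfloor\min\Big\{\frac{\kappa^2(d-1)}{200},\ \frac{e^{(d-1)/8}}{16}\Big\}\Big\rfloor .$$
Take the vectors of Lemma 11(iii), or a single unit vector if $N=0$. The left side of (3) is at most
$$\frac{16\varepsilon^2}{\kappa^2}\cdot\frac{64}{63}\Big(\frac1{64}+\frac{8N}{d-1}\Big)\le\varepsilon^2 .$$

Let $T=\lfloor\log_8(RL/(8\varepsilon))\rfloor\ge0$. Then $|z|+h8^T\le R$ and $T+1\ge\frac12\log_8(RL/\varepsilon)$. Lemma 10 gives an eluder sequence of length $\max\{1,N\}(T+1)$, as required. ∎

## E Proof of Theorem 7

**Part (i).** A continuous function that is not monotone is not injective, so $\sigma(a)=\sigma(b)$ for some $a<b$. Let $r=(b-a)/m$ for an integer $m$. The $m$ increments of $\sigma$ along $a,a+r,\dots,b$ sum to zero. By the intermediate value theorem, $\sigma(z_1+r)=\sigma(z_1)$ for some $z_1$.

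For large $m$, continuity shows that $\sigma$ is nonconstant on $z_1+r\mathbb Z$. Walk along this progression until the value first changes. This gives $z$ and $h=\pm2r$ with
$$\sigma(z)=\sigma(z+h/2)\ne\sigma(z+h).$$
Apply Lemma 10 with $T=0$ to the normalized indicator vectors of the two-element subsets of $[d-1]$. Their inner products are $0$ or $\frac12$, so every term in (3) vanishes.

**A linearization.** We use the following observation here and in Appendix F. Let $P_j$ be real polynomials of degree at most $k$, with coefficients bounded by a constant. Since $\langle w,x\rangle^l=\langle w^{\otimes l},x^{\otimes l}\rangle$, the matrix $P_j(\langle w_i,x_j\rangle)^m$ factors through symmetric tensors as in Lemma 1, with
$$D=\binom{d+km}{km},\qquad\Gamma\le C^m.\tag{6}$$

Now fix $R$ and $\varepsilon$, and consider an eluder sequence at any scale $\varepsilon'\ge\varepsilon$. It satisfies $|e_{ii}|>\varepsilon$ and $\sum_{j<i}e_{ij}^2\le\nu([-R,R])^2$. Choose $\delta>0$ so that $\sigma$ changes by at most $\varepsilon/2$ over distances less than $\delta$ in $[-R,R]$.

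Split $[-R,R]$ into at most $k$ closed intervals of monotonicity. For $y_j=f^\star(x_j)$, call a piece *active* if $|\sigma-y_j|\le\varepsilon/2$ somewhere on it. On each active piece choose a minimizer $\zeta_a$ of $|\sigma-y_j|$, and define
$$P_j(z)=\prod_{a\text{ active}}\frac{z-\zeta_a}{\delta}.$$
For $z\in[-R,R]$, these polynomials have three properties.

- If $|\sigma(z)-y_j|>\varepsilon$, then $|z-\zeta_a|\ge\delta$ for every active $a$. Hence $|P_j(z)|\ge1$.
- If $z$ lies in the active piece $a$, then $|\sigma(z)-y_j|\ge|\sigma(z)-\sigma(\zeta_a)|\ge\omega_R(|z-\zeta_a|)$. Also $|P_j(z)|\le C|z-\zeta_a|$.
- If $z$ lies in no active piece, then $|\sigma(z)-y_j|>\varepsilon/2$ and $|P_j(z)|\le C$.

Consequently, $M_{ij}=P_j(\langle w_i,x_j\rangle)$ satisfies
$$|M_{ii}|\ge1,\qquad\sum_{j<i}\omega_R(|M_{ij}|/C)^2\le C.\tag{7}$$

**Part (ii).** Under $(\mathrm F_s)$, (7) gives $\sum_{j<i}|M_{ij}|^{2s}\le C$. Lemma 1(iii) and (6), with $m=1$, give $n\le Cd^{ks}$.

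**Part (iii).** If $\nu(J)=0$ for a nondegenerate interval $J$, Proposition 3(i) and Lemma 11(ii) give exponential growth.

Otherwise $\omega_R$ is positive on $(0,2R]$. Let $0<t\le1/12$. By (7), each row has at most $C/\omega_R(t^k/C)^2$ constrained entries with $|M_{ij}|>t^k$. Prune them, and raise the entries of the remaining matrix to the power $m=\lceil144dt^2\rceil$. In (6),
$$D\le\Big(e\Big(1+\frac d{km}\Big)\Big)^{km}\le\Big(\frac{2e}{144t^2}\Big)^{km}\le(5t)^{-2km}.$$
Every constrained entry now has absolute value at most $t^{km}\le1/(5\sqrt D)$. Lemma 1(i) with $K=1$ gives
$$\log E_\sigma(d,R,\varepsilon)\le\log\big(1+\omega_R(t^k/C)^{-2}\big)+C(1+dt^2)\log(1/t),\tag{8}$$
where $C$ does not depend on $t$. Divide by $d$, let $d\to\infty$, and then let $t\to0$.

**Part (iv).** Necessity follows from part (i) and Theorem 4. For sufficiency, note that $\sigma$ tends to infinity in both directions, and that $(\mathrm F_s)$ makes its minimizer unique. Measure $z$ from the minimizer and $\sigma$ from its minimum value.

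The solutions $\zeta_-\le0\le\zeta_+$ of $\sigma=y_j$ lie in a bounded interval depending only on $\sigma$ and $R$. Put $P_j(z)=(z-\zeta_-)(z-\zeta_+)$. Suppose that $z\ge0$ and $z\ne\zeta_+$, and set
$$r=\max\{z,\zeta_+\},\qquad H=\max\{r,|\zeta_-|\}.$$
Since $\sigma(r)\ge\sigma(\zeta_-)$, the condition $(\mathrm F_s)$ gives $\sigma(r)\ge cH^s$. Using convexity, $s\ge2$ and $|z-\zeta_+|\le H$, we obtain
$$|\sigma(z)-y_j|\ge|z-\zeta_+|\frac{\sigma(r)}r\ge c\,|z-\zeta_+|H^{s-1}\ge c\,|P_j(z)|^{s/2}.$$
The case $z\le0$ is symmetric.

By uniform continuity, $|\sigma(z)-y_j|>\varepsilon$ implies $|P_j(z)|\ge c$. After multiplying $P_j$ by a constant, we may therefore apply Lemma 1(iii) with exponent $s/2$ and $D=\binom{d+2}2$. This gives $n\le Cd^s$. ∎

**Intermediate growth.** Let $\sigma(z)=\operatorname{sgn}(z)\exp(-|z|^{-a})$. Every interval of length $t$ contains a subinterval of length $t/4$ at distance at least $t/4$ from zero. On that subinterval, $\sigma'\ge c\exp(-(4/t)^a)$. Hence $\log(1/\omega_R(t))\le Ct^{-a}$ for small $t$.

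Use (8) with $k=1$ and $t=(d\log d)^{-1/(a+2)}$. For the lower bound, use Proposition 3(i) and Lemma 11(ii) with $J=[0,d^{-1/(a+2)}]$ and $I=[0,R/3]$. For small fixed $\varepsilon$ and large $d$, these give
$$c\,d^{a/(a+2)}\le\log E_\sigma(d,R,\varepsilon)\le C(d\log d)^{a/(a+2)}.$$

## F Proof of Theorem 8

**Upper bound.** Fix $y_0\in\sigma([-R,R])$. Choose a closed rectangle $\Omega\subset\mathbb C$ that is symmetric about the real axis and contains $[-R,R]$ in its interior. Take it small enough that $\sigma$ is holomorphic near $\Omega$ and all zeros of $\sigma-y_0$ in $\Omega$ lie in $[-R,R]$.

By Rouché's theorem, for real $y$ near $y_0$ the function $\sigma-y$ has the same number of zeros in $\Omega$, and these zeros stay away from $\partial\Omega$. Let $P_y$ be the monic polynomial with these zeros. Its coefficients are real and bounded, and its degree is at most $k$.

Both $|P_y|$ and $|\sigma-y|$ are bounded above and below on $\partial\Omega$. The maximum principle, applied to $(\sigma-y)/P_y$ and to its reciprocal, gives
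$$c\,|P_y(z)|\le|\sigma(z)-y|\le C_1|P_y(z)|\qquad\text{for }z\in[-R,R].$$
Finitely many neighborhoods of points $y_0$ cover $\sigma([-R,R])$. So $k$ is finite, and the constants can be chosen independently of $y$.

For an eluder sequence at scale $\varepsilon'\ge\varepsilon$, put
$$M_{ij}=\frac{C_1}{\varepsilon'}\,P_{f^\star(x_j)}(\langle w_i,x_j\rangle).$$
Then $|M_{ii}|\ge1$ and $\sum_{j<i}M_{ij}^2\le C$. By (6), we may take $D=\binom{d+k}k$ and $\Gamma\le C/\varepsilon$. Lemma 1(iii) with $s=1$ gives $n\le Cd^k\log(1/\varepsilon)$.

**Lower bound.** Let $z\in(-R,R)$ have multiplicity $p$, so that $|\sigma(z+r)-\sigma(z)|\asymp r^p$ for small $r>0$. Put $h=h_0\varepsilon^{1/p}$ with $h_0$ a large constant. For small $\varepsilon$, we have $|g(1)|>\varepsilon$ and $|g(t)|\le C\varepsilon t^p$ on $[0,1]$.

Once $d$ exceeds a constant, Lemma 11(i) with $\ell=2p$ supplies $N=\lceil\eta d^p\rceil$ unit vectors with inner products in $[0,4p/\sqrt d]$, for any $\eta\in(0,1)$. For smaller $d$, take $N=1$. The left side of (3) is at most
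$$C\varepsilon^2\,\frac{\theta^{2p}+\eta}{1-\theta^{2p}},$$
which is at most $\varepsilon^2$ for small constants $\theta$ and $\eta$.

Let $T$ be the largest integer with $h\theta^{-T}\le R-|z|$. Then $T+1\ge c\log(1/\varepsilon)$, and Lemma 10 gives $E_\sigma(d,R,\varepsilon)\ge c\,d^p\log(1/\varepsilon)$. ∎
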